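# A Short Proof that Maximum Weight Spanning Trees Identify Tree-Structured Perfect Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borgelt gave conditions on an edge evaluation measure under which a tree-structured perfect map is the unique maximum weight spanning tree. In this paper I prove his theorem by comparing two edge weights, with no auxiliary lemma, no recursion along paths, and no appeal to a spanning tree algorithm. One further observation extends the proof to polytrees. In addition, a single application of Jensen's inequality verifies the conditions for both mutual information and the $\chi^2$ measure, even if the distribution is not strictly positive.

## 1 Introduction

A graphical model expresses conditional independence by the separation of nodes in a graph [7]. Let $p$ be a probability distribution over a finite set $U$ of attributes. A graph $G$ with node set $U$ is a *perfect map* of $p$ iff, for all disjoint $X,Y,Z\subseteq U$,

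$$X \perp\!\!\!\perp_p Y \mid Z \quad\Leftrightarrow\quad Z \text{ separates } X \text{ and } Y \text{ in } G,$$

where the left side says that $X$ and $Y$ are conditionally independent given $Z$.

Here $Z$ *separates* $X$ and $Y$ iff it blocks every path between them. In an undirected graph, a path is blocked iff one of its inner nodes lies in $Z$. In a directed graph, paths may traverse edges in either direction, and an inner node is a *collider* iff both of its edges on the path point towards it. A path is then blocked iff it has a non-collider in $Z$, or a collider that neither lies in $Z$ nor has a descendant in $Z$. For a path without colliders the two rules agree.

I consider undirected trees and *polytrees*, that is, directed graphs whose *skeleton* (the underlying undirected graph) is a tree. In both cases any two nodes are joined by exactly one path. Borgelt [2] showed that the skeleton of such a perfect map can be recovered from pairwise weights, for a class of measures that includes mutual information and the $\chi^2$ measure. My aim is to prove these results as directly as possible.

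## 2 Identifying the Perfect Map

The method goes back to Chow and Liu [3]: give every pair of attributes a weight and select a spanning tree of maximum total weight. They used mutual information, as did Rebane and Pearl [9], who treated polytrees.

Following [2], let the weights come from any real-valued *evaluation measure* $m$ that is computed from $p$ and is *symmetric*, i.e., $m(A,B)=m(B,A)$. An argument of $m$ may also be a pair of attributes regarded as a single attribute, written $AB$ or, equivalently, $BA$.

**Theorem 1.** *Let $m$ be a symmetric evaluation measure such that, for all distinct $A,B,C\in U$,*

$$m(C,AB)\;\ge\; m(C,B),\qquad\text{with equality iff } C \perp\!\!\!\perp_p A\mid B. \tag{1}$$

*If an undirected tree $G$ is a perfect map of $p$, then $G$ is the only maximum weight spanning tree on $U$ for the weights $m$.*

*Proof.* Let $T$ be a maximum weight spanning tree and $(A,C)$ one of its edges. Deleting this edge splits $T$ into two sides. No pair with a node on each side outweighs $(A,C)$, since it could replace $(A,C)$ in $T$.

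Suppose that the path from $A$ to $C$ in $G$ has an inner node $B$. By symmetry we may assume that $B$ is on the side of $A$. In $G$, the node $B$ separates $C$ from $A$, whereas $A$ does not separate $C$ from $B$. As $G$ is a perfect map, (1) gives

$$m(C,B)\;=\;m(C,AB)\;>\;m(C,A).$$

This is impossible, because $B$ and $C$ are on opposite sides. Hence every edge of $T$ is an edge of $G$. Both trees have $|U|-1$ edges, so $T=G$. □

Note that [2] words the equality condition in (1) as "only if", but uses both directions, the converse being the first step in the proof of its Lemma 1. Thus (1) is the hypothesis under which the theorem is proved there. The same applies to condition (2) below. Section 3.3 shows that both theorems would be false with "only if" alone.

A tree directed away from a root has no colliders, so the proof covers it unchanged. For general polytrees it suffices to see that the one path considered in the proof has no collider either.

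**Theorem 2.** *Let $m$ be a symmetric evaluation measure that satisfies (1) and, for all distinct $A,C\in U$,*

$$m(C,A)\;\ge\;0,\qquad\text{with equality iff } C \text{ and } A \text{ are independent}. \tag{2}$$

*If a polytree $G$ is a perfect map of $p$, then its skeleton is the only maximum weight spanning tree on $U$ for the weights $m$.*

*Proof.* Take $T$, $(A,C)$, and the two sides as before. Since $G$ is connected, one of its edges joins the two sides. The ends of this edge are dependent, so its weight is positive by (2). It does not outweigh $(A,C)$, so $m(A,C)>0$. By (2) again, $A$ and $C$ are dependent, and therefore the path between them in $G$ has no collider. On this path and its subpaths the directed and undirected blocking rules agree, so the second paragraph of the preceding proof applies and shows that $T$ is the skeleton of $G$. □

Note that the argument shows, for *any* split of $U$ into two nonempty sides, that every heaviest pair across the split is adjacent in $G$. The algorithms of Kruskal [5] and Prim [8] select only such pairs. Hence we need not even know that they find optimal trees to see that they find the skeleton of $G$.

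The proofs in [9, 2] take a longer route. They first derive

$$m(A,C)\;<\;\min\{m(A,B),\,m(B,C)\} \tag{3}$$

for a node $B$ that separates $A$ and $C$. (See also [11], where an inequality of this form is imposed on a general weight matrix.) They then show that every nonadjacent pair is lighter than *every* edge on its path, which in [2] takes a recursion, and conclude by following the greedy algorithm. Starting from an edge of the optimal tree makes the comparison along the path and the algorithm unnecessary. One heavier pair is enough, and that pair need not be an edge of $G$.

The exchange of one side of a triangle for another is not my idea. It is the standard reason why a minimum spanning tree lies in Toussaint's relative neighbourhood graph [10]. The closest work is that of Margolin et al. [6], who prune the lightest edge of each triangle under mutual information. They show that this recovers an undirected tree model (their Theorem 1) and, by the same exchange, that the pruned network contains the Chow–Liu tree (their Theorem 2). Together these results yield Theorem 1 above for mutual information.

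Relative to that route, the saving in the undirected case is modest: no intermediate network is needed, nor the check that the true edges survive the pruning. The argument above also covers every measure satisfying (1), as well as polytrees, for which triangle exchanges alone do not suffice. Indeed, if

$$A\to X\leftarrow Y\to Z\leftarrow C$$

is a perfect map, then $A$ is pairwise dependent only with $X$, and $C$ only with $Z$. Both sides of (3) therefore vanish for every third node $B$.

## 3 Edge Evaluation Measures

In [2] condition (1) is verified by two separate calculations, one for mutual information and one for the $\chi^2$ measure, both for strictly positive distributions. However, both measures are divergences in the sense of Ali and Silvey [1] and Csiszár [4], so the classical convexity argument for such divergences handles them together. I include it to keep the paper self-contained.

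### 3.1 Notation

In this section all attributes have finite domains. I write $P(c)$ for $P(C=c)$, $P(c\mid a,b)$ for $P(C=c\mid A=a,B=b)$, and so on. For a strictly convex function $f:[0,\infty)\to\mathbb{R}$ with $f(1)=0$, let

$$m_f(C,A)\;=\;\sum_{c,a}P(c)P(a)\,f\!\left(\frac{P(c,a)}{P(c)P(a)}\right),$$

where the sum runs over all values with $P(c)>0$ and $P(a)>0$. This measure is symmetric, and the argument of $f$ equals $P(c\mid a)/P(c)$.

### 3.2 Mutual Information and $\chi^2$ Measure

The choice $f(t)=t\log_2 t$, with $f(0)=0$, gives mutual information. The choice $f(t)=N(t-1)^2$ gives the $\chi^2$ measure for sample size $N$. Both functions are strictly convex and vanish at $1$.

**Theorem 3.** *Every measure $m_f$ satisfies (1) and (2).*

*Proof.* Fix values $b$ and $c$ of positive probability, and let $a$ range over the values with $P(a,b)>0$. Since $P(c\mid b)=\sum_a P(a\mid b)P(c\mid a,b)$, Jensen's inequality gives

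$$\sum_a P(a\mid b)\,f\!\left(\frac{P(c\mid a,b)}{P(c)}\right)\;\ge\; f\!\left(\frac{P(c\mid b)}{P(c)}\right).$$

By strict convexity, equality holds iff $P(c\mid a,b)=P(c\mid b)$ for all these $a$. Multiplying by $P(c)P(b)$ and summing over $b$ and $c$ yields $m_f(C,AB)\ge m_f(C,B)$. Here equality holds iff it holds for every $b$ and $c$, that is, iff $C\perp\!\!\!\perp_p A\mid B$. This proves (1).

For (2), apply the same argument to an attribute $B$ with a single value. Then $m_f(C,AB)=m_f(C,A)$ and $m_f(C,B)=f(1)=0$, and independence given $B$ is marginal independence. □

**Corollary 1.** *If a distribution over attributes with finite domains has a perfect map that is a tree or a polytree, then the skeleton of this map is the only maximum weight spanning tree, both for mutual information and for the $\chi^2$ measure.*

### 3.3 A Measure that Fails

To see that the equality conditions must be read in both directions, let $m(C,A)=H(C)+H(A)$, where $H$ is the Shannon entropy. Then

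$$m(C,AB)-m(C,B)\;=\;H(A\mid B)\;\ge\;0.$$

Equality forces $A$ to be almost surely a function of $B$, and hence $C\perp\!\!\!\perp_p A\mid B$. Likewise $m(C,A)\ge0$, and equality forces both attributes to be almost surely constant, hence independent. So this symmetric measure satisfies the "only if" versions of (1) and (2).

Now let $B$ be binary with $P(B=1)=\frac14$, and let $A$ and $C$ be copies of $B$, each flipped independently with probability $\frac14$. The joint distribution is strictly positive, $A\perp\!\!\!\perp_p C\mid B$ holds, and all three pairs are positively correlated. Moreover,

$$P(A=1\mid B,C)\;=\;P(C=1\mid A,B)\;=\;\tfrac14+\tfrac12B$$

excludes both $A\perp\!\!\!\perp_p B\mid C$ and $C\perp\!\!\!\perp_p B\mid A$. Thus $A-B-C$ and $A\leftarrow B\to C$ are perfect maps. However, $P(A=1)=P(C=1)=\frac38$, so $H(A)=H(C)>H(B)$. The nonadjacent pair $(A,C)$ is therefore strictly the heaviest and belongs to every maximum weight spanning tree.

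## 4 Conclusions

In this paper I reduced Borgelt's identification theorem to the comparison $m(C,B)=m(C,AB)>m(C,A)$, applied to an edge of an optimal tree by means of a known exchange step. The comparison uses one conditional independence and one conditional dependence. It also settles the polytree case, because the ends of an optimal edge are dependent and are therefore joined by a path without colliders. Together with Jensen's inequality, this recovers all four theorems of [2], without the positivity assumption in the two that concern specific measures.
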